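# Optimal Differentially Private Federated Bayesian Optimization with Secret Distributed Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

*Federated Bayesian optimization* (FBO) was given user-level *differential privacy* (DP) by the DP-FTS-DE algorithm, which also divides the search space among the agents through *distributed exploration* (DE). However, its regret bound shows no gain from collaboration and leaves the price of privacy undetermined. We determine this price up to logarithmic factors for the Matérn-$\nu$ kernel in $D$ dimensions, without assuming that the agents' objectives are similar. We give an $(\epsilon,\delta)$-DP algorithm for $N$ agents and $T$ iterations such that, for every point $z$ and accuracy $\Delta$, at most
$$\tilde O\Big(\frac{N+\Delta^{-D/\nu}}{T\Delta^2}+\frac1\epsilon\Big)$$
agents end with a point that is worse for them than $z$ by more than $\Delta$. The bound is optimal whenever an agent cannot reach accuracy $\Delta$ alone, and its first term is needed even without privacy. Privacy therefore costs about $1/\epsilon$ agents, however large the domain and however heterogeneous the population. We also obtain the minimax simple and cumulative regret of any group of agents that share a maximizer. Lastly, we show that the gain depends on being able to divide the domain: for some kernels of the same rank as a multi-armed bandit, polynomially many agents obtain no polynomial speed-up.

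## 1 Introduction

*Bayesian optimization* (BO) maximizes a black-box function from a small number of noisy evaluations. In FBO [1], many agents do this at once, each for its own function. For instance, each may tune a model on its own data. Dai, Low and Jaillet [2] made FBO private at the level of whole agents and proposed DE, in which different agents explore different sub-regions.

Their experiments show gains from collaboration and from DE. Their regret bound, however, is a single-agent bound plus nonnegative terms, and they note that it misses the benefit of DE. They also point out that some agents might be treated unfairly. This leaves a basic question: *which agents can gain from private collaboration, and by how much?*

Not every agent can gain, since an agent whose good points interest nobody else must find them alone. The usual response is to assume that the objectives are close. We make no such assumption. For each point $z$, we count the agents who would have done noticeably better by using $z$. If this count is small for all $z$, then every large group with a common good point is well served, although nobody knows who belongs to it.

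Two quantities govern the count. The first is $K(\Delta)=\Delta^{-D/\nu}$, the number of places where a peak of height $\Delta$ can hide. The second is
$$H(\Delta)=\min\{T\Delta^2,\;W\Delta\},$$
the number of $\Delta$-accurate comparisons an agent can afford with $T$ iterations and a budget $W$ of cumulative regret. If $H\gg K$, no collaboration is needed. If $1\ll H\ll K$, we show that the optimal count, capped at $N$, is
$$\tilde\Theta\Big(\frac{N+K(\Delta)}{H(\Delta)}+\frac1\epsilon\Big).\tag{1}$$

The main content of (1) is that $1/\epsilon$ is multiplied by nothing. Standard techniques meet two obstacles here. If the assignment of agents to sub-regions is public and each tally receives noise of order $1/\epsilon$, the count becomes $K/(\epsilon H)$. Moreover, a heterogeneous population needs many different recommendations, and composition charges every agent for all of them.

Our algorithm, *secret distributed exploration* (SDE), avoids both obstacles (Sec. 3). The random choice of sub-regions is hidden, so the sampling that divides the work also provides the privacy. Each agent stops voting as soon as a public recommendation serves it, so it pays for only logarithmically many recommendations. Sec. 4 states the guarantees, the matching lower bounds and the limit of DE. All proofs are in App. A.

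## 2 Background

**Bayesian Optimization (BO).** Let $k$ be a continuous kernel on a compact domain $\mathcal X$ with $k(x,x)\le1$. An objective $f$ has RKHS norm $\|f\|_k\le1$, so $|f|\le1$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,1)$ noise. After $t$ queries with Gram matrix $\mathbf K_t$, the *Gaussian process* (GP) posterior has
$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\mathbf I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\mathbf I)^{-1}\mathbf k_t(x).$$
The *information gain* $\gamma_t(\mathcal C)$ is the maximum of $\frac12\ln\det(\mathbf I+\mathbf K_t)$ over $t$ queries in $\mathcal C\subseteq\mathcal X$. For adaptive queries, with probability at least $1-\eta$, all $t$ and $x$ satisfy [3]
$$|f(x)-\mu_t(x)|\le\Big(1+\sqrt{\ln\det(\mathbf I+\mathbf K_t)+2\ln(1/\eta)}\Big)\sigma_t(x).\tag{2}$$

For the Matérn-$\nu$ kernel we take $\mathcal X=[0,1]^D$ and write $\alpha=(\nu+D)/(2\nu+D)$. Its spectral density is within constant factors of $(1+|\xi|^2)^{-\nu-D/2}$. Constants may depend on this kernel, and $\tilde O$ hides powers of $\ln(eNT/\delta)$.

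**Federated Bayesian Optimization (FBO).** Agent $n\in[N]$ has objective $f^n$, queries $x^n_1,\dots,x^n_T$ and outputs $\hat x^n$. Between iterations it may communicate with a trusted server. An *instance* is any tuple $(f^1,\dots,f^N)$ in the unit ball. The simple and cumulative regret against $z$ are
$$r^n_T(z)=f^n(z)-f^n(\hat x^n),\qquad R^n_T(z)=\sum_{t=1}^T\big(f^n(z)-f^n(x^n_t)\big).$$
When $z$ is not mentioned, it is a maximizer of $f^n$.

**Differential Privacy (DP).** An agent's dataset determines its *black box*, which gives a distribution of responses for each $x$. Queries return independent draws. For privacy the black box is arbitrary: it need not be smooth, bounded or noisy.

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if the following holds for all black boxes and every $n$. Let $\mathbb P$ and $\mathbb P'$ be the laws of everything seen and done by the agents other than $n$, with agent $n$ present and absent respectively. Then $\mathbb P(E)\le e^\epsilon\mathbb P'(E)+\delta$ and $\mathbb P'(E)\le e^\epsilon\mathbb P(E)+\delta$ for all events $E$.

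The number $N$ of potential participants is public, and $0<\delta<\epsilon\le1$.

## 3 Differentially Private FBO with Secret Distributed Exploration

We first describe how an agent examines one sub-region (Sec. 3.1), then how the findings are pooled (Sec. 3.2), and lastly the complete algorithm (Sec. 3.3).

### 3.1 Local Tests

Each agent keeps an *incumbent* point $u$ and a *level* $a$, which is a lower bound on the value of $u$. Initially $u$ is arbitrary and $a=-1$. Phase $\ell$ has width $w_\ell=2(2/3)^{\ell-1}$, and in this phase the agent tries to raise its level by $w_\ell/3$. Each agent thus runs a bisection on its own scale, and values of different objectives are never compared.

Fix an integer $\Lambda\ge\max\{1,2\ln T\}$, and put $\beta=3\sqrt\Lambda$ and $G=1000\Lambda^2$. The routine $\mathrm{Test}(\mathcal C,a,w)$ is GP-UCB [4] with a stopping rule. It starts from the GP prior and repeats:

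1. Choose $x\in\arg\max_{\mathcal C}(\mu+\beta\sigma)$.
2. If $\mu(x)+\beta\sigma(x)<a+2w/3$, stop with *failure*.
3. Otherwise, if $\mu(x)-\beta\sigma(x)\ge a+w/3$, stop with *success* and return $x$.
4. Otherwise, query $x$ and update the posterior.

To *adopt* a success is to set $u\leftarrow x$ and $a\leftarrow a+w/3$, and to become *inactive* for the rest of the phase.

### 3.2 Secret Distributed Exploration (SDE)

In each phase, every agent tests a secret random sample of sub-regions and votes for those that succeed. The server considers the sub-regions in order. One with $c$ votes from active agents is announced with probability
$$\varphi(c)=\frac{2^c}{2^c+e^{2\Lambda}}.$$
All active agents then test it, and those who succeed adopt the result.

An agent does not adopt its own discovery unless it is announced. Its state is therefore determined by its test outcomes and the announcements, and does not reveal its sample.

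### 3.3 SDE Algorithm

Given a budget $W\in(0,\infty]$, let
$$\tau_\ell=\lceil G/w_\ell^2\rceil,\qquad h_\ell=\Big\lfloor\frac{H(w_\ell)}{8G\Lambda}\Big\rfloor,\qquad L=\#\{\ell\ge1:h_\ell\ge\Lambda\}.$$
For each $\ell\le L$, the algorithm takes a cover of $\mathcal X$ by compact sub-regions $\mathcal X_{\ell,1},\dots,\mathcal X_{\ell,P_\ell}$ satisfying
$$\gamma_{\tau_\ell}(\mathcal X_{\ell,i})\le\Lambda.\tag{3}$$
Set
$$q_0=\frac{\epsilon}{2L+2\ln(1/\delta)},\qquad q_\ell=\min\Big\{\frac{h_\ell}{P_\ell},\frac{\Lambda h_\ell}{N},q_0\Big\},\qquad m_\ell=\frac\Lambda{q_\ell}.$$

Every agent starts each phase active. Its tests in phase $\ell$ use $w_\ell$ and its level at the start of the phase. If $P_\ell\le h_\ell$, the phase is *local*: there is no communication, and each agent tests the sub-regions in order and adopts its first success. Otherwise the phase runs as follows.

> **Algorithm 1: phase $\ell$ (central server)**
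> 1. Receive a set of votes $V_n\subseteq[P_\ell]$ from each agent.
> 2. For $i=1,\dots,P_\ell$, while fewer than $\lfloor N/m_\ell\rfloor$ announcements have been made:
>    - let $c$ be the number of active agents with $i\in V_n$;
>    - with probability $\varphi(c)$, announce $i$ and wait to learn who becomes inactive.

> **Algorithm 2: phase $\ell$ (agent $n$)**
> 1. Draw independent secret bits $B^n_{\ell,i}\sim\mathrm{Bernoulli}(q_\ell)$ for $i\in[P_\ell]$.
> 2. Test the sub-regions with $B^n_{\ell,i}=1$ in increasing order, stopping after at most $3h_\ell$ tests. Send the set $V_n$ of successes to the server.
> 3. While active, test each announced sub-region, reusing the result if it was tested in step 2. On success, adopt the result and inform the server.

A phase consists of $4h_\ell$ slots of $\tau_\ell-1$ iterations. Each test fits in one slot (Lemma 1), and $N/m_\ell\le h_\ell$. In all spare iterations, including those after phase $L$, an agent queries its incumbent. It outputs its final incumbent.

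If $L\ge1$, then $Tw_L^2\ge8G\Lambda^2$. This gives $\tau_\ell\le T$ and $L\le2\ln T\le\Lambda$. Hence the phases take at most $\sum_\ell4h_\ell G/w_\ell^2\le T/2$ iterations.

## 4 Theoretical Analysis

The first two results hold for every kernel.

**Proposition 1 (Privacy Guarantee).** *SDE is $(\epsilon,\delta)$-DP. An agent that follows it is protected even if all other agents collude and send arbitrary messages.*

**Theorem 1 (Utility Guarantee).** *Assume (3). On every instance, with probability at least $1-3Ne^{-\Lambda}\sum_\ell P_\ell$, there are sets $E_{\ell,i}\subseteq[N]$, empty in local phases, with*
$$|E_{\ell,i}|\le6m_\ell\le6\Big(\frac{N+\Lambda P_\ell}{h_\ell}+\frac{\Lambda}{q_0}\Big),$$
*that have the following property. Let $j\le L+1$. If $z\in\mathcal X_{\ell,i_\ell}$ and $n\notin E_{\ell,i_\ell}$ for all $\ell<j$, then*
$$r^n_T(z)\le w_j\qquad\text{and}\qquad R^n_T(z)\le W+Tw_j.$$

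Theorem 1 contains both sides of a trade-off in the number of sub-regions, of the kind observed experimentally in [2]. Sub-regions must be small enough to satisfy (3), and further splitting only increases $P_\ell$. For Matérn kernels this gives (1).

**Theorem 2 (Matérn Kernels).** *There are a choice of $\Lambda$ and covers, and a number $\lambda=\tilde O(1)$, such that on every instance the following holds with probability at least $1-1/(NT)$. For every $\Delta\in(0,2]$ and every cube $\mathcal Q$ of side $\Delta^{1/\nu}$, all but at most*
$$\lambda\Big(\frac{N+K(\Delta)}{H(\Delta)}+\frac1\epsilon\Big)$$
*agents satisfy $r^n_T(z)\le\Delta$ and $R^n_T(z)\le W+T\Delta$ for all $z\in\mathcal Q\cap\mathcal X$. If $H(\Delta)\ge\lambda K(\Delta)$, all agents do.*

The next result applies to all protocols, including those in which the server sends private messages. Its hypothesis on $W$ is void when $W=\infty$.

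**Theorem 3 (Lower Bound).** *For each Matérn kernel there is $c>0$ such that the following holds. Let $1\le s\le N/3$. Consider an $(\epsilon,\delta)$-DP protocol under which, on every instance, any $s$ agents with the same objective have average expected cumulative regret at most $W$. If $\Delta\le c$ and $H(\Delta)\le cK(\Delta)$, then on some instance at least*
$$c\min\Big\{s,\ \frac{N+K(\Delta)}{H(\Delta)}+\frac1\epsilon\Big\}$$
*agents have the same objective, and each has expected simple regret at least $\Delta/2$ and expected cumulative regret at least $T\Delta/2$. Without the term $1/\epsilon$, this also holds for non-private protocols.*

Call a set of agents with a common maximizer a *coalition*. Let $R^*(s)$ be the infimum over private protocols of the worst-case average expected cumulative regret of a coalition of size $s$. Define $r^*(s)$ likewise for simple regret.

**Corollary 1 (Minimax Regret).** *For Matérn kernels and $1\le s\le N/3$,*
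$$R^*(s)=\tilde\Theta\Big(\min\Big\{T^\alpha,\ \frac{(sT)^\alpha}{s}+\sqrt{\frac{NT}{s}}+\Big(\frac{T}{\epsilon s}\Big)^\alpha\Big\}\Big),$$
$$r^*(s)=\tilde\Theta\Big(\min\Big\{T^{\alpha-1},\ (sT)^{\alpha-1}+\sqrt{\frac{N}{sT}}+\frac{T^{\alpha-1}}{\epsilon s}\Big\}\Big).$$
*SDE attains the first rate with $W$ equal to that rate. With $W=\infty$, it attains the second for all $s$ at once.*

In each formula, the first entry of the minimum is the single-agent rate. The three summands are, in order, the rate of one learner holding all $sT$ queries of the coalition, the cost of finding which recommendation suits oneself, and the cost of privacy.

These results show that the **privacy-utility trade-off** is a threshold. A coalition of at most $1/\epsilon$ agents gains nothing in the worst case, up to logarithms. In a coalition of at least $200\lambda/\epsilon$ agents, Theorem 2 lets 99% of the members attain, up to logarithms, the rate that is minimax optimal without privacy.

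Bounds for a single agent depend on the kernel through the information gain of the whole domain. One might expect the same here, which would make sub-regions a mere convenience. This is false.

**Theorem 4 (Limit of Distributed Exploration).** *Fix $A\ge1$ and $\kappa\in(0,1)$. For infinitely many $d$, there are a kernel of rank at most $d$ on $d^{O(1)}$ points and numbers $\Delta,T$ with $T\Delta^2\ge d^{1-\kappa}$ such that the following holds. For every $N\le d^A$ and every protocol, private or not, some instance has a coalition of at least $N/(\ln d)^{O(1)}$ agents, each with expected simple regret at least $\Delta/4$.*

Compare the identity kernel on $d$ points. With singletons as sub-regions and $W=\infty$, Theorem 1 leaves only $\tilde O(N/d^{1-\kappa}+d^\kappa+1/\epsilon)$ members of any coalition with simple regret above $\Delta/8$. Yet both kernels have $\gamma_T(\mathcal X)\le d\ln(1+T)$.

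## 5 Related Works

The regret bounds for heterogeneous FBO in [1, 2], and recently in [5], preserve a single-agent rate without improving it. Gains are known when the objectives are related through a prescribed structure [6, 7]. Guarantees for an arbitrary group with a common good option go back to Awerbuch, Patt-Shamir, Peleg and Tuttle [8]; see also [9]. The work [8] treats noiseless binary preferences without privacy, and it is the origin of the quantity $N+K$ in (1). Its users publish their individual findings, which DP forbids.

Huang et al. [10] study user-level DP for linear contextual bandits with one shared parameter, and their privacy terms grow with the dimension. Gilbert, Liu and Yu [11] find a sharp privacy threshold for recommendations based on voters who do not explore. The closest use of secrecy is by Luu [12], who shows that hidden arms amplify privacy when each person makes one pull from a common instance. In particular, [12] selects one good arm at a privacy cost logarithmic in the number of arms. Here each agent contributes a whole trajectory, the objectives are unrelated, and polynomially many selections must be made for the privacy price of logarithmically many.

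Several ingredients are borrowed. Charging a user only until it is covered is due to Gupta et al. [13] and was developed in [14, 15]. The tail bound in Proposition 1 follows their idea, although their mechanisms read the full preferences of each user they consult. Sampling followed by thresholding is known to give DP [16]. Cubes of logarithmic information gain appear in [17], bump instances in [18], and the tension between regret guarantees on different instances in [19]. Theorem 4 hides a planted solution by limited independence, as in [20].

## 6 Conclusion and Future Works

We have characterized private FBO with arbitrary objectives for Matérn kernels, and shown that user-level privacy costs an additive $\tilde\Theta(1/\epsilon)$ agents. The work is theoretical: the constants are large, and the exponent of the logarithm grows with $D/\nu$. The sharp bound assumes that an agent's black box stays fixed during the run. If it may change with time, our bound acquires a term $\sqrt{N/\epsilon}$ (Remark 1), and we do not know whether any such term is needed. The optimal rates for $\delta=0$ and for an untrusted server remain open.

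## A Proof of Theoretical Results

For each triple $(n,\ell,i)$, draw in advance an independent *seed* that generates the responses in agent $n$'s test of $\mathcal X_{\ell,i}$. That test is run at most once, so the law of the algorithm is unchanged. We can now speak of the outcome of a test even if it is never run.

A *step* is the server's decision on one pair $(\ell,i)$. An agent is *eligible* at this step if it is active and its test of $\mathcal X_{\ell,i}$ would succeed. Given the seeds, two facts follow by induction over the steps.

- **(F1)** An agent's level, activity and eligibility are functions of the earlier decisions. Indeed, it adopts the first announced sub-region on which its test succeeds.
- **(F2)** The bits $B^n_{\ell,i}$ are independent of the earlier decisions and earlier bits. Indeed, a vote on sub-region $j$ involves only bits with index at most $j$.

An agent's vote is counted exactly when it is eligible, its bit is $1$, and its earlier bits have not exhausted the limit of $3h_\ell$ tests.

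### A.1 Proof of Proposition 1

Fix agent $n$. Condition on its seeds and on all data and randomness of the other agents. Their view is then a function of the sequence $o$ of decisions. Let $\mathbb P$ and $\mathbb P'$ be the laws of $o$ with and without agent $n$. By (F1), eligibility of $n$ is a function of the earlier decisions, so it is defined under both laws.

Consider a step, given the earlier decisions. Let $c$ be the count from the other agents and write $\varphi=\varphi(c)$. By (F2), agent $n$'s vote is counted with some conditional probability $p\le q_0$, and $p=0$ if $n$ is not eligible. Since $\varphi(c+1)=2\varphi/(1+\varphi)$, the ratio of the conditional probabilities under $\mathbb P$ and $\mathbb P'$ is
$$1-p+\frac{2p}{1+\varphi}\in[1,1+p]\quad\text{for announcing},$$
$$1-\frac{p\varphi}{1+\varphi}\in[e^{-p\varphi},1]\quad\text{for not announcing}.$$
The last lower bound uses $1-p\varphi/(1+\varphi)\ge1/(1+p\varphi)$.

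Let $Y$ be the number of eligible steps with an announcement. Let $Z$ be the sum of $\varphi$ over the remaining eligible steps. An announcement at an eligible step makes $n$ inactive, so $Y\le L$. Multiplying the ratios gives
$$e^{-q_0Z}\le\mathbb P(o)/\mathbb P'(o)\le(1+q_0)^L\le e^\epsilon.$$

Under $\mathbb P'$, the running value of $e^{Z/2}2^{-Y}$ is a supermartingale, because
$$(1-\varphi)e^{\varphi/2}+\varphi/2\le(1-\varphi/2)^2e^{\varphi/2}+\varphi/2\le1.$$
Thus $\mathbb E'e^{Z/2}\le2^L$, and Markov's inequality gives $\mathbb P'(Z>2L+2\ln(1/\delta))\le\delta$. Outside this event, $\mathbb P'(o)\le e^\epsilon\mathbb P(o)$. Both inequalities of Definition 1 follow, and they survive averaging over the conditioning. ∎

**Remark 1.** Suppose the responses form an arbitrary table indexed by time and query. Then (F1) can fail, but (F2) still holds. Declare every step eligible. If all $q_\ell\le q$, the limit on announcements gives $Y\le LNq/\Lambda\le Nq$. The same proof then gives $(\epsilon,\delta)$-DP with $q_0$ replaced by $q=\min\{\sqrt{\epsilon/(4N)},\ \epsilon/(4\ln(1/\delta))\}$.

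### A.2 Proof of Theorems 1 and 2

#### A.2.1 Definitions and Supporting Lemmas

Call a run of $\mathrm{Test}(\mathcal C,a,w)$ *correct* if:

1. it succeeds whenever $\max_{\mathcal C}f\ge a+2w/3$;
2. any returned point has $f(x)\ge a+w/3$;
3. its queries satisfy $\sum_t(a+w-f(x_t))\le G/w$.

**Lemma 1.** *Let $\tau=\lceil G/w^2\rceil$ and $\gamma_\tau(\mathcal C)\le\Lambda$. For any responses, the test makes at most $\tau-1$ queries. For an objective with $\|f\|_k\le1$, it is correct with probability at least $1-e^{-\Lambda}$.*

*Proof.* Put $d_t=2\beta\sigma_{t-1}(x_t)$. A query is made only if $d_t>w/3$. We have $\sum_t\ln(1+\sigma_{t-1}^2(x_t))=\ln\det(\mathbf I+\mathbf K)$, and $v\le\ln(1+v)/\ln2$ on $[0,1]$. So over at most $\tau$ queries,
$$\sum_td_t^2\le4\beta^2\cdot3\Lambda=108\Lambda^2.$$
Making $\tau$ queries would force $\tau<972\Lambda^2/w^2$, which is false.

By (2) with $\eta=e^{-\Lambda}$, we have $|f-\mu_t|\le\beta\sigma_t$ throughout the run with the stated probability. This gives properties 1 and 2. A queried point has $f(x_t)\ge a+2w/3-d_t$, so $a+w-f(x_t)\le2d_t\le6d_t^2/w$. Summing gives property 3. ∎

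**Lemma 2.** *For the Matérn kernel, a cube $\mathcal C$ of side at most $\rho=\tau^{-1/(2\nu)}$ has $\gamma_\tau(\mathcal C)\le C\ln(1+\tau)$.*

*Proof.* Let $x_0$ be the center and $S$ the spectral density. The functions $\psi_x(\xi)=e^{\mathrm i\xi\cdot(x-x_0)}$ in $L^2(S)$ are features for $k$. Put $j=\lfloor\nu\rfloor$. Let $V$ consist of the polynomials in $\xi$ of degree at most $j$, multiplied by $\mathbb 1\{|\xi|\le1/\rho\}$. For $x\in\mathcal C$, Taylor's theorem gives
$$\operatorname{dist}(\psi_x,V)^2\le C\!\int_{|\xi|\le1/\rho}\!\frac{(\rho|\xi|)^{2j+2}}{|\xi|^{2\nu+D}}\,d\xi+C\!\int_{|\xi|>1/\rho}\!\frac{d\xi}{|\xi|^{2\nu+D}}\le C'\rho^{2\nu}=\frac{C'}\tau.$$
Projecting onto $V$ and $V^\perp$ splits the Gram matrix of any $\tau$ points into positive semidefinite parts $\mathbf K'+\mathbf K''$, with $\operatorname{rank}\mathbf K'\le\dim V$ and $\operatorname{tr}\mathbf K''\le C'$. Hence
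$$\ln\det(\mathbf I+\mathbf K'+\mathbf K'')\le\ln\det(\mathbf I+\mathbf K')+\operatorname{tr}\mathbf K''\le\dim V\cdot\ln(1+\tau)+C'.\qquad∎$$

#### A.2.2 Main Proof

**Proof of Theorem 1.** We exclude three kinds of events.

First, each of the $N\sum_\ell P_\ell$ potential tests is incorrect with probability at most $e^{-\Lambda}$. Lemma 1 applies because a test's seed is independent of the earlier phases.

Second, an agent draws more than $3h_\ell$ ones in phase $\ell$ with probability at most $\exp((e-1)q_\ell P_\ell-3h_\ell)\le e^{-\Lambda}$.

Third, consider a step with $v$ eligible agents, and let $\tilde c$ be the sum of their bits. By (F1) and (F2), $\tilde c$ is conditionally $\mathrm{Binomial}(v,q_\ell)$. Therefore
$$\mathbb E\varphi(\tilde c)\le e^{-2\Lambda}(1+q_\ell)^v\le e^{-\Lambda}\quad\text{if }v\le m_\ell,$$
$$\mathbb E[1-\varphi(\tilde c)]\le e^{2\Lambda}(1-q_\ell/2)^v\le e^{-\Lambda}\quad\text{if }v\ge6m_\ell.$$
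Realize the server's decision by comparing a uniform variable with $\varphi(c)$. Exclude the event that the comparison with $\varphi(\tilde c)$ would announce when $v\le m_\ell$, or would not announce when $v\ge6m_\ell$.

The excluded events have total probability at most $3Ne^{-\Lambda}\sum_\ell P_\ell$. Outside them, $c=\tilde c$ at every step.

Let $E_{\ell,i}$ be the set of agents whose test of $\mathcal X_{\ell,i}$ would succeed but who adopt nothing in phase $\ell$. There are three cases.

- If the phase is local or $i$ is announced, the set is empty.
- If $i$ is considered and not announced, all members were eligible at that step, so there are fewer than $6m_\ell$.
- If $i$ is never considered, there were $\lfloor N/m_\ell\rfloor$ announcements. Each made more than $m_\ell$ agents inactive, so fewer than $m_\ell$ remain active.

Now take $n,z,j$ as in the theorem. Write $f=f^n$, and let $a_\ell$ be the agent's level at the start of phase $\ell$. By property 2, its incumbent always has value at least its level. We claim that
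$$f(z)\le a_\ell+w_\ell\qquad\text{for all }\ell\le j.$$
This holds for $\ell=1$. Suppose it holds for some $\ell<j$. If the agent adopts in phase $\ell$, then $a_{\ell+1}+w_{\ell+1}=a_\ell+w_\ell$. If not, its test of $\mathcal X_{\ell,i_\ell}$ would fail, since $n\notin E_{\ell,i_\ell}$. Property 1 then gives $f(z)<a_\ell+2w_\ell/3=a_{\ell+1}+w_{\ell+1}$. This proves the claim.

Levels never decrease, so the final incumbent has regret at most $w_j$ against $z$. For the same reason, $f(z)\le a_\ell+w_\ell+w_j$ for every $\ell\le L$.

In one slot of phase $\ell$, the sum of $a_\ell+w_\ell-f(x_t)$ is at most $G/w_\ell$ over test queries, by property 3. It is at most $(\tau_\ell-1)w_\ell\le G/w_\ell$ over incumbent queries. Hence
$$R^n_T(z)\le Tw_j+\sum_{\ell\le L}\frac{8Gh_\ell}{w_\ell}\le Tw_j+\frac{LW}{\Lambda}\le Tw_j+W.\qquad∎$$

**Proof of Theorem 2.** Use the grid of cubes of side $1/\lceil\tau_\ell^{1/(2\nu)}\rceil$, and take $\Lambda=\lceil C_0\ln(eNT)\rceil$. Since $\tau_\ell\le T$, we have $P_\ell\le2^DT^{D/(2\nu)}$. For large $C_0$, Lemma 2 gives (3), and the failure probability in Theorem 1 is at most $1/(NT)$.

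If $H(\Delta)<8G\Lambda^2$, a large enough $\lambda$ makes the first claim trivial and the second vacuous. Otherwise, let $j$ be the first index with $w_j\le\Delta$. For $\ell<j$ we have $w_\ell>\Delta$, so
$$h_\ell\ge\max\Big\{\Lambda,\frac{H(\Delta)}{16G\Lambda}\Big\},\qquad P_\ell\le CG^{D/(2\nu)}K(\Delta).$$
In particular, $j\le L+1$. The cube $\mathcal Q$ meets at most $CG^{D/(2\nu)}$ sub-regions in each such phase. Summing $|E_{\ell,i}|$ over these sub-regions and phases gives the first claim. If $H(\Delta)\ge\lambda K(\Delta)$, all these phases are local, which gives the second. ∎

### A.3 Proof of Theorem 3

**Instances.** Write $H=H(\Delta)$ and $K=K(\Delta)$. The RKHS norm is at most a constant times the Sobolev norm of order $\nu+D/2$. So a fixed smooth bump, rescaled to width $\rho\le1$, has norm $O(\rho^{-\nu})$. For small $\Delta$ we thus obtain functions $b_0,\dots,b_J:\mathcal X\to[0,1]$ with maximum $1$, disjoint supports $U_0,\dots,U_J$, norms $\|\Delta b_i\|_k\le1/3$, and $J\ge c_1K$. For small $c$, the hypotheses give $J\ge2^{13}\max\{1,H\}$.

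Put $f_0=\Delta b_0$ and $f_i=f_0+2\Delta b_i$ for $i\ge1$. In every instance below, $s$ *reserve* agents have objective $0$, and $s$ *anchors* have objective $f_0$. The other $N-2s\ge N/3$ agents are *free*. In the *base instance*, the free agents also have $f_0$.

Let $X^n$ count agent $n$'s queries in $U_1\cup\dots\cup U_J$. Each such query costs $\Delta$ under $f_0$. By the hypothesis on $W$, any set of at least $s$ agents with objective $f_0$ has
$$\text{average of }\mathbb EX^n\le\min\{T,W/\Delta\}=H/\Delta^2.\tag{4}$$

Define
$$Y^n_i=\tfrac12\mathbb 1\{\hat x^n\in U_i\}+\tfrac1{2T}\#\{t:x^n_t\in U_i\},$$
so that $\sum_iY^n_i\le1$. Say that an agent with objective $f_i$, $i\ge1$, *fails* if $\mathbb EY^n_i\le1/4$. Every point outside $U_i$ costs it at least $\Delta$, so a failing agent has both regrets claimed in the theorem.

**Change of measure.** Let $\mathbb P_i$ arise from $\mathbb P_0$ by switching a set $S$ of agents from $f_0$ to $f_i$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $2\Delta^2$ times the $\mathbb P_0$-expected number of their queries in $U_i$. For $J'\le J$ and nonnegative variables $Y_i$ with $\sum_iY_i\le1$, Pinsker's and Jensen's inequalities give
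$$\frac1{J'}\sum_{i=1}^{J'}\mathbb E_iY_i\le\frac1{J'}+\Big(\frac{\Delta^2}{J'}\sum_{n\in S}\mathbb E_0X^n\Big)^{1/2}.\tag{5}$$

**The term $K/H$.** Let $m=\min\{s,\lfloor J/(256H)\rfloor\}$. Let $S$ consist of the $m$ free agents with the smallest $\mathbb EX^n$ in the base instance. There are at least $s$ free agents, so (4) gives $\sum_{n\in S}\mathbb E_0X^n\le mH/\Delta^2$.

Apply (5) with $J'=J$ and $Y_i=\frac1m\sum_{n\in S}Y^n_i$. Its right side is at most $1/8$. For some $i$, Markov's inequality then shows that at least $m/2$ agents fail.

**The term $1/\epsilon$.** Choose $S$ in the same way, with $m=\min\{s,1+\lfloor1/(64\epsilon)\rfloor\}$. Let $\mathbb P_{n,i}$ be the law when only agent $n$ is switched to $f_i$. By (5) and Jensen's inequality, the average of $\mathbb E_{n,i}Y^n_i$ over $n\in S$ and $i\in[J]$ is at most $1/J+\sqrt{H/J}\le1/16$.

Switching the rest of $S$ takes $2(m-1)\le1/(32\epsilon)$ removals and additions of agents other than $n$. Applying Definition 1 along this chain, with $\delta\le\epsilon$, gives
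$$\mathbb E_iY^n_i\le e^{1/32}\big(\mathbb E_{n,i}Y^n_i+1/32\big).$$
The average is at most $1/8$, so again at least $m/2$ agents fail for some $i$.

**The term $N/H$.** Let $J'=\lceil2^{12}\max\{1,H\}\rceil\le J$. Give each free agent, independently, the objective $f_0$ with probability $1/2$, and otherwise a uniform one among $f_1,\dots,f_{J'}$.

Because of the anchors, (4) applies in every realization to the set of all agents with objective $f_0$. Their total expected $X^n$ is thus at most $NH/\Delta^2$. Hence the average over free agents of $\mathbb E[X^n\mid f^n=f_0]$ is at most $6H/\Delta^2$.

Apply (5) with $S=\{n\}$, conditionally on the other objectives, and then average. The average of $\mathbb E[Y^n_i\mid f^n=f_i]$ over free $n$ and $i\le J'$ is at most $1/J'+\sqrt{6H/J'}\le1/16$. By Markov's inequality, the expected number of failing agents is at least $\frac N3\cdot\frac12\cdot\frac34=\frac N8$. In some realization, at least $N/(8J')$ of them have the same objective.

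The largest of the three counts proves the theorem. Only the second used privacy. ∎

### A.4 Proof of Corollary 1

**Upper bounds.** The failure event of Theorem 2 adds at most $2/N$ to the expected cumulative regret and $2/(NT)$ to the expected simple regret. Both are negligible. Let $M(\Delta)$ be the number of exceptions allowed by that theorem.

For cumulative regret, let $W$ be the claimed rate. For $\Delta\ge W/T$ we have $H(\Delta)=W\Delta$, and then $M(\Delta)=0$ once $\Delta\ge(\lambda/W)^{\nu/(\nu+D)}$. If $W=T^\alpha$, every agent therefore has regret $\tilde O(T^\alpha)$. Otherwise, the coalition's average regret is at most
$$2W+\frac Ts\int_{W/T}^2M(\Delta)\,d\Delta=2W+\tilde O\Big(\frac{NT}{sW}+\frac{(T/W)^{1+D/\nu}}s+\frac{TW^{-\nu/(\nu+D)}}{\epsilon s}\Big).$$
Each of the three terms is at most $W$, by the choice of $W$.

For simple regret, take $W=\infty$ and let $\rho$ be the claimed rate. Now $M(\Delta)=0$ for $\Delta\ge(\lambda/T)^{1-\alpha}$, which settles the case $\rho=T^{\alpha-1}$. Otherwise, the average is at most
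$$\rho+\frac1s\int_\rho^2M(\Delta)\,d\Delta=\rho+\tilde O\Big(\frac{N+K(\rho)}{sT\rho}+\frac{T^{\alpha-1}}{\epsilon s}\Big)=\tilde O(\rho).$$

**Lower bounds.** In the instances of App. A.3, up to $s$ failing agents can be completed to a coalition of size $s$ with reserve agents, for whom every point is a maximizer.

Suppose a protocol guarantees average cumulative regret $W$ to such coalitions. Whenever $\Delta\le c$ and $W\Delta\le cK(\Delta)$, Theorem 3 gives
$$sW\ge\frac{cT\Delta}2\min\Big\{s,\ \frac{N+K(\Delta)}{W\Delta}+\frac1\epsilon\Big\}.$$
For $\Delta\ge\Delta_0=4W/(cT)$, the minimum cannot be $s$.

We may assume $W\le c'T^\alpha$ for a small constant $c'$, and then $\Delta_0$ is admissible. It yields $W^2\ge cT(N+K(\Delta_0))/(2s)$, which gives the first two summands. In particular, $W$ is bounded below by a constant. So $\Delta_1=c''W^{-\nu/(\nu+D)}$ is admissible for small $c''$, and $\Delta_1\ge\Delta_0$ if $c'$ is small enough. It yields $sW\ge cT\Delta_1/(2\epsilon)$, which gives the third summand.

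Finally, suppose a protocol guarantees average simple regret $\rho$. Theorem 3 with $W=\infty$ gives
$$s\rho\ge\frac{c\Delta}2\min\Big\{s,\ \frac{N+K(\Delta)}{T\Delta^2}+\frac1\epsilon\Big\}\qquad\text{for }\Delta\le\Delta_1=c''T^{\alpha-1}.$$
Either $\rho>c\Delta_1/4$, or we may take both $\Delta=4\rho/c$ and $\Delta=\Delta_1$. The former gives the first two summands and the latter the third. ∎

### A.5 Proof of Theorem 4

**The kernel.** Fix an integer $r$ with $(r+1)\kappa\ge5(A+2)$. Let $p$ be a large prime, and let $J$ be a power of two with $32(r+2)\ln p\le J<64(r+2)\ln p$. Put
$$d=Jp,\qquad\Delta=p^{-1/2},\qquad T=\lfloor p^{2-\kappa/2}\rfloor.$$
For large $p$ we have $J<p$ and $T\Delta^2\ge d^{1-\kappa}$.

Let $\mathcal X$ be the set of polynomials over $\mathbb F_p$ of degree at most $r$, and let
$$k(x,x')=\tfrac1J\#\{j\in[J]:x(j)=x'(j)\}.$$
This kernel has features $J^{-1/2}\sum_j\mathbf e_{j,x(j)}\in\mathbb R^d$. For signs $\theta\in\{\pm1\}^{[J]\times\mathbb F_p}$, the function
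$$f_\theta(x)=\frac\Delta J\sum_j\theta_{j,x(j)}$$
has norm at most $\Delta\sqrt p=1$. Agent $n$ has objective $f_{\theta^n}$.

We strengthen the feedback. With $\eta=\Delta/\sqrt J$, a query at $x$ returns all $J$ values $\eta\theta_{j,x(j)}+\mathcal N(0,1)$, with independent noises. Their sum divided by $\sqrt J$ is an ordinary observation.

**The priors.** Let $\pi$ be a distribution on $\{\pm1\}^J$ under which any $r$ signs are uniform and the all-ones vector has probability at least $J^{-r}$. To construct it, evaluate a uniform polynomial of degree less than $r$ over $\mathbb F_J$ at all $J$ field elements, and take one fixed binary coordinate of each value.

Under $\mathbb P_0$, all signs of all agents are independent and uniform. Under $\mathbb P_z$, for $z\in\mathcal X$, each agent instead draws $(\theta^n_{j,z(j)})_j$ from $\pi$, independently of everything else.

**The point $z$ stays hidden.** Given the whole history, the signs are independent under $\mathbb P_0$, because the likelihood factorizes. The posterior mean $b^n_{j,v}$ of a sign is $\tanh$ of $\eta$ times the sum of its observations. The likelihood ratio of the history under $\mathbb P_z$ and $\mathbb P_0$ is therefore $\prod_nF_{n,z}$, where
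$$F_{n,z}=\mathbb E_{\theta\sim\pi}\prod_{j}\big(1+\theta_jb^n_{j,z(j)}\big).$$

Write $1+\theta b=(1-|b|)+|b|(1+\theta\operatorname{sgn}b)$ and expand the product. This expresses $F_{n,z}$ as the average of $\mathbb E_\pi\prod_{j\in I}(1+\theta_j\operatorname{sgn}b^n_{j,z(j)})$ over a random set $I$ that contains each $j$ independently with probability $|b^n_{j,z(j)}|$. This quantity is nonnegative, and it equals $1$ when $|I|\le r$. Hence
$$F_{n,z}\ge\max\{0,1-e_{n,z}\},\qquad e_{n,z}=\sum_{|I|=r+1}\prod_{j\in I}|b^n_{j,z(j)}|,$$
and so $\prod_nF_{n,z}\ge1-\sum_ne_{n,z}$. For uniform $z$, any $r+1$ values $z(j)$ are independent and uniform. Thus
$$\mathbb E_z\,e_{n,z}\le\Big(\sum_j\frac1p\sum_v|b^n_{j,v}|\Big)^{r+1}.$$

Except with probability $2NdTe^{-(\ln p)^2/2}$, for every sign and every $u\le T$, the sum of its first $u$ noises is at most $\sqrt u\ln p$ in absolute value. A sign observed $u$ times then has $|b|\le\eta^2u+\eta\sqrt u\ln p$. For fixed $n$ and $j$, the numbers of observations sum to $T$. By Cauchy–Schwarz,
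$$\frac1p\sum_v|b^n_{j,v}|\le\frac{\eta^2T}p+\eta\sqrt{\frac Tp}\,\ln p\le2p^{-\kappa/4}\ln p.$$

The total variation distance between the laws of the history is $\mathbb E_0(1-\prod_nF_{n,z})_+$. For large $p$, its average over $z$ is at most
$$N(2Jp^{-\kappa/4}\ln p)^{r+1}+2NdTe^{-(\ln p)^2/2}\le1/p.$$
So for each $n$, the average over $z$ of $\mathbb P_z(\hat x^n=z)$ is at most $1/|\mathcal X|+1/p\le2/p$.

**Many agents need $z$.** Call agent $n$ a *member* if $f^n(z)=\Delta$ and $f^n(x)\le\Delta/2$ for all $x\ne z$. Under $\mathbb P_z$, the first condition has probability at least $J^{-r}$.

Any $x\ne z$ agrees with $z$ in at most $r\le J/4$ places, and its other signs are uniform. By Hoeffding's inequality, given the first condition, the second fails with probability at most $p^{r+1}e^{-J/32}\le1/p$. So each agent is a member with probability at least $J^{-r}/2$.

Averaged over $z$ and the instance, at most $4N/p$ agents output $z$ with conditional probability above $1/2$. Hence some $z$ and some instance have at least
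$$N(J^{-r}/2-4/p)\ge NJ^{-r}/4$$
members who output $z$ with probability at most $1/2$. They form a coalition, and each has expected simple regret at least $\Delta/4$. Since $J=O(\ln d)$ and $|\mathcal X|=p^{r+1}$, the theorem follows. ∎
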